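# Averaged projectors and proximal maps: density results and sharp error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

By a theorem of Moreau, every average of projectors onto closed convex sets in a Hilbert space $X$ is a proximal map. We study the converse. Every proximal map is a limit of such averages, uniformly on bounded sets, if $X$ is infinite-dimensional; this fails in every finite dimension. If $X$ is infinite-dimensional and $f$ attains its minimum value $0$ at $z$, then the proximal map of $f$ is a limit of averages of projectors onto sets containing $z$ exactly when $\sqrt f$ is convex. We also determine, up to absolute constants, the worst-case error on the unit ball when $N$ arbitrary convex sets are allowed. With $m=\min\{N,\dim X\}$, it is of order $m^{-1/2}$ for the maps and of order $m^{-1}$ for their Moreau envelopes, normalized to vanish at the origin.

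**2020 Mathematics Subject Classification:** 47H09, 41A25, 46C05, 90C25.

**Keywords:** Averaged projections, Hilbert space, Kashin's theorem, Moreau envelope, proximal map, proximal point algorithm.

## 1 Introduction

Our standing assumption is that

$$X \text{ is a real Hilbert space of dimension } n\in\{1,2,\ldots,\infty\}. \tag{1}$$

Let $\mathcal P$ be the set of proximal maps on $X$. Let $\mathcal A_N$ be the set of *averages of $N$ projectors*, that is, of maps

$$S=\sum_{i=1}^N\lambda_iP_{C_i},\qquad \lambda_i\ge 0,\quad \sum_{i=1}^N\lambda_i=1, \tag{2}$$

where the sets $C_i$ are nonempty, closed, and convex. Iterating $S$ is the method of averaged projections. Iterating a member of $\mathcal P$ is the proximal point algorithm with constant parameter.

Moreau [12] proved that $\mathcal P$ is convex, so that $\mathcal A_N\subset\mathcal P$. Bauschke, Matoušková, and Reich [7] put this inclusion to work. They averaged the projectors onto Hundal's cone [10] and onto its mirror image, and obtained a proximal point iteration that does not converge in norm. They also computed the function whose proximal map is a given average of two projectors; it is the square of a certain distance [7, Theorem 6.1]. Their formula developed into the theory of the proximal average [6], and their mirror construction has been used again recently [8].

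These results lead from projectors to proximal maps. In the other direction, Bauschke, Bui, and Wang [2] decided when an average of projectors is itself a projector, and convex combinations of *linear* projectors were studied by Choi and Wu [9]. We are not aware of earlier work on the following question: *How much of $\mathcal P$ do the averages of projectors fill?*

To measure errors, we attach to $T\in\mathcal P$ its *potential*

$$g_T(x)=\int_0^1\langle tx-T(tx),x\rangle\,dt, \tag{3}$$

which is the corresponding Moreau envelope minus its value at $0$. Set

$$\rho_0(T,S)=\sup_{\|x\|\le1}|g_T(x)-g_S(x)|,\qquad \rho_1(T,S)=\sup_{\|x\|\le1}\|Tx-Sx\|. \tag{4}$$

Clearly, $\rho_0\le\rho_1$.

*Our aim is to show that averages of projectors are dense in $\mathcal P$, for uniform convergence on bounded sets, if and only if $n=\infty$, and to find the exact order of the approximation in every dimension.* Specifically, with $m=\min\{N,n\}$, we prove that

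$$\sup_{T\in\mathcal P}\inf_{S\in\mathcal A_N}\rho_0(T,S)\asymp\frac1m
\qquad\text{and}\qquad
\sup_{T\in\mathcal P}\inf_{S\in\mathcal A_N}\rho_1(T,S)\asymp\frac1{\sqrt m}, \tag{5}$$

where the implied constants are absolute. The sets used here need not intersect. If they must contain a prescribed point, then the square seen in [7] becomes an obstruction, and for $n=\infty$ it is the only one. Namely, if $f$ attains its minimum value $0$ at that point, then its proximal map can be approximated exactly when $\sqrt f$ is convex.

Section 2 collects facts on envelopes. In Section 3 we build approximations from mirror images in mutually orthogonal hyperplanes. Section 4 derives the density theorems and compares the two algorithms. The lower bounds in (5) come from soft thresholding (Section 5) and from a lattice construction based on Kashin's theorem (Section 6). Section 7 assembles the estimates.

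**Notation.** We write $j=\frac12\|\cdot\|^2$ and $t_+=\max\{t,0\}$. The closed ball of radius $r$ about $0$ is $B(r)$, and $d_C$ is the distance function of a set $C$. The proper lower semicontinuous convex functions on $X$ form the set $\Gamma_0(X)$. For $f\in\Gamma_0(X)$, the envelope is $e_f(x)=\min_y\big(f(y)+j(x-y)\big)$, and $\operatorname{Prox}(f)x$ is the minimizer. If $H$ is a hyperplane through $0$, then $R_H=2P_H-I$.

## 2 Projectors and envelopes

**Fact 2.1 (projectors)** *Let $C\subset X$ be nonempty, closed, and convex. Then $P_C$, $I-P_C$, and $2P_C-I$ are nonexpansive, and $P_C$ is monotone. If $x\notin C$, then the unit vector $\nu_C(x)=(x-P_Cx)/d_C(x)$ is the gradient of $d_C$ at $x$, and*

$$(\forall c\in C)\quad\langle c-P_Cx,\nu_C(x)\rangle\le0. \tag{6}$$

*Proof.* See [4]. ■

We set $\nu_C(x)=0$ for $x\in C$.

**Fact 2.2 (Moreau)** *A function $g\colon X\to\mathbb R$ is the envelope of some $f\in\Gamma_0(X)$ if and only if it is Fréchet differentiable and*

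$$(\forall x\in X)(\forall y\in X)\quad 0\le g(y)-g(x)-\langle\nabla g(x),y-x\rangle\le j(y-x). \tag{7}$$

*In this case $\nabla g=I-\operatorname{Prox}(f)$, the map $2\nabla g-I$ is nonexpansive, and*

$$f(y)=\sup_{x\in X}\big(g(x)-j(x-y)\big). \tag{8}$$

*Proof.* See [12] or [4]. Formula (8) is obtained by conjugating the identity $(f+j)^*=j-e_f$. ■

In particular, the potential of the map (2) is $\frac12\sum_i\lambda_id_{C_i}^2$, up to an additive constant. If a net of proximal maps converges pointwise, then it converges uniformly on segments. By (3), the potentials converge pointwise, and (7) passes to the limit. Hence $\mathcal P$ is closed under pointwise limits.

**Lemma 2.3 (square roots)** *Let $f\in\Gamma_0(X)$ be nonnegative. Then $\sqrt f$ is convex if and only if $\sqrt{e_f}$ is convex.*

*Proof.* If $\sqrt f$ is convex, then so is $(x,y)\mapsto\big(2f(y)+\|x-y\|^2\big)^{1/2}$, because the Euclidean norm is convex and increasing on $\mathbb R_+^2$. Minimizing over $y$ shows that $\sqrt{2e_f}$ is convex.

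Conversely, suppose that $\sqrt{2e_f}$ is convex. Then $2e_f=\sup_a a_+^2$, where $a$ runs over the continuous affine minorants of $\sqrt{2e_f}$. By (8), $2f=\sup_a f_a$, where

$$f_a(y)=\sup_{x\in X}\big(a(x)_+^2-\|x-y\|^2\big)=\sup_{s\ge0}\big((a(y)+\alpha s)_+^2-s^2\big)$$

and $\alpha=\|\nabla a\|$. If $\alpha<1$, then $f_a=a_+^2/(1-\alpha^2)$. If $\alpha=1$, then $f_a$ is the indicator function of $\{a\le0\}$. The case $\alpha>1$ would give $f_a\equiv+\infty$ and does not occur. Thus $\sqrt{2f}$ is a supremum of convex functions. ■

## 3 Mirror images

Projecting onto an epigraph and then back onto the horizontal hyperplane is known to be a proximal step; see [3] and [5]. The second projection can be replaced by averaging with a mirror image, as in [7, Corollary 2.6]. The next lemma combines these two ideas and controls the error away from the mirror.

**Lemma 3.1** *Let $g\ge0$ be an envelope such that $\sqrt g$ is convex, let $u$ be a unit vector, and set $H=\{u\}^\perp$. Then there is a nonempty closed convex set $K$ such that $q=\frac14\big(d_K^2+d_{R_H(K)}^2\big)$ satisfies, for every $x\in X$ and $\xi=\langle u,x\rangle$,*

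$$0\le q(x)-g(x)+\xi\langle\nabla g(x),u\rangle\le\xi^2
\quad\text{and}\quad
\|\nabla q(x)-P_H\nabla g(x)\|\le2|\xi|. \tag{9}$$

*If $g(0)=0$, then $0\in K\cap R_H(K)$.*

*Proof.* The restriction $g|_H$ satisfies (7) on $H$. Hence $g|_H=e_\psi$ for some $\psi\in\Gamma_0(H)$. We have $\psi\ge e_\psi\ge0$, and $\sqrt\psi$ is convex by Lemma 2.3. Therefore

$$K=\big\{y+tu : y\in H,\ t\ge\sqrt{2\psi(y)}\big\}$$

is nonempty, closed, and convex. On $H$ we have $\frac12d_K^2=e_\psi=g$. This proves the last assertion, and also that $q=g$ on $H$.

Let $y=P_Hx=x-\xi u$. Since $q\circ R_H=q$, the vector $\nabla q(y)$ lies in $H$, and so $\nabla q(y)=P_H\nabla g(y)$. Both $q$ and $g$ satisfy (7). Thus each of the numbers

$$q(x)-q(y)\qquad\text{and}\qquad g(y)-g(x)+\xi\langle\nabla g(x),u\rangle$$

lies in $[0,\xi^2/2]$. Adding them gives the first estimate. The second follows from $\|\nabla q(x)-\nabla q(y)\|\le|\xi|$ and $\|\nabla g(x)-\nabla g(y)\|\le|\xi|$. ■

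A vector cannot be far from many mutually orthogonal mirrors, so averaging reduces the error.

**Theorem 3.2 (approximation by mirror pairs)** *Let $f\in\Gamma_0(X)$ be nonnegative with $\sqrt f$ convex, let $T=\operatorname{Prox}(f)$, and let $1\le k<n$. Then there exists $S\in\mathcal A_{2k}$ such that*

$$(\forall x\in X)\quad |g_S(x)-g_T(x)|\le\frac{\|x\|^2}{k}
\quad\text{and}\quad
\|Sx-Tx\|\le\frac{3\|x\|}{\sqrt k}. \tag{10}$$

*If $f(0)=0$, then all $2k$ sets can be chosen to contain $0$.*

*Proof.* Set $g=e_f$; its square root is convex by Lemma 2.3. Choose orthonormal vectors $u_1,\ldots,u_k$ orthogonal to $\nabla g(0)$, and let $Q$ be the projector onto their span. Apply Lemma 3.1 to each $u_i$, obtaining $H_i$, $K_i$, and $q_i$. Set

$$p=\frac1k\sum_{i=1}^kq_i,\qquad S=I-\nabla p=\frac1{2k}\sum_{i=1}^k\big(P_{K_i}+P_{R_{H_i}(K_i)}\big).$$

Fix $x$ and let $v=\nabla g(x)-\nabla g(0)$. Then $Qv=Q\nabla g(x)$ and $\|2v-x\|\le\|x\|$. Summing the first estimate in (9) gives

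$$0\le k\big(p(x)-g(x)\big)+\langle v,Qx\rangle\le\|Qx\|^2.$$

Since $\big|\langle v,Qx\rangle-\frac12\|Qx\|^2\big|\le\frac12\|x\|^2$, we obtain $|p(x)-g(x)|\le\|x\|^2/k$. In particular $p(0)=g(0)$, and the first half of (10) follows.

Next, $\frac1k\sum_iP_{H_i}\nabla g(x)=\nabla g(x)-\frac1kQv$. The second estimate in (9) now yields

$$\|\nabla p(x)-\nabla g(x)\|\le\frac2k\sum_{i=1}^k|\langle u_i,x\rangle|+\frac{\|v\|}k\le\frac{3\|x\|}{\sqrt k}.$$

Finally, $f(0)=0$ implies $g(0)=0$, and then all the sets contain $0$. ■

The assumption on $\sqrt f$ can be removed by moving the sets far away.

**Lemma 3.3** *Let $f\in\Gamma_0(X)$ and $T=\operatorname{Prox}(f)$. For $M>0$, set $f_M=\frac12(M+f/M)_+^2$. Then $f_M\in\Gamma_0(X)$, the function $\sqrt{f_M}$ is convex, and $\operatorname{Prox}(f_M)\to T$ uniformly on bounded sets as $M\to\infty$. The potentials converge in the same sense.*

*Proof.* The first two assertions are clear. Moreover,

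$$f\le f_M-\tfrac12M^2\le f+\frac{f^2}{2M^2}.$$

Let $y=Tx$ and $y'=\operatorname{Prox}(f_M)x$. We use the strong convexity of $f+j(x-\cdot)$, the inequalities above, and the minimality of $y'$:

$$\begin{aligned}
j(y'-y)&\le f(y')+j(x-y')-f(y)-j(x-y)\\
&\le f_M(y')+j(x-y')-\tfrac12M^2-f(y)-j(x-y)\\
&\le f_M(y)-\tfrac12M^2-f(y)\le\frac{f(y)^2}{2M^2}.
\end{aligned}$$

Now $f(Tx)=e_f(x)-j(x-Tx)$ is bounded on bounded sets, by (7). This proves the convergence of the maps, and (3) gives that of the potentials. ■

## 4 Density results

**Theorem 4.1 (a converse to Moreau's theorem)** *Suppose that $n=\infty$. Then the following are equivalent for a map $T\colon X\to X$.*

(i) *$T$ is a proximal map.*

(ii) *Some sequence of averages of projectors converges to $T$ uniformly on bounded sets.*

(iii) *$T$ is a pointwise limit of averages of projectors.*

*Proof.* Lemma 3.3 and Theorem 3.2 show that a proximal map can be approximated within $1/r$ on $B(r)$, for each $r=1,2,\ldots$. Hence (i) implies (ii), which clearly implies (iii). Finally, $\mathcal P$ contains every $\mathcal A_N$ and is closed under pointwise limits. ■

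**Theorem 4.2 (sets with a prescribed common point)** *Suppose that $n=\infty$ and that $f\in\Gamma_0(X)$ satisfies $f(z)=\min f=0$. Set $T=\operatorname{Prox}(f)$. Then the following are equivalent.*

(i) *$\sqrt f$ is convex.*

(ii) *For every $k\ge1$, there is an average $S$ of projectors onto $2k$ sets containing $z$ such that $\|Sx-Tx\|\le3\|x-z\|/\sqrt k$ for all $x\in X$.*

(iii) *$T$ is a pointwise limit of averages of projectors onto sets containing $z$.*

*Proof.* After a translation, $z=0$. Theorem 3.2 shows that (i) implies (ii), and (ii) clearly implies (iii).

Assume (iii). If the sets in (2) contain $0$, then $\sqrt{2g_S}=\big(\sum_i\lambda_id_{C_i}^2\big)^{1/2}$ is convex. This property passes to the pointwise limit $g_T=e_f$. Lemma 2.3 now gives (i). ■

**Example 4.3** Let $n=\infty$ and $q\ge1$. The proximal map of $\|\cdot\|^q$ is always a limit of averages of projectors. The sets can be chosen to contain $0$ if and only if $q\ge2$.

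Since we control the potentials, errors accumulate along the iteration only in the square. Consequently, $2k$ sets reproduce $o(k)$ steps of the proximal point algorithm.

**Corollary 4.4 (following the proximal point algorithm)** *Let $f\in\Gamma_0(X)$ have a minimizer $z$, and set $T=\operatorname{Prox}(f)$. Let $r>0$ and $1\le k<n$. Then there exists $S\in\mathcal A_{2k}$ such that*

$$\|T^lx-S^lx\|\le5r\sqrt{l/k}\qquad\text{whenever } l\ge0 \text{ and } \|x-z\|\le r.$$

*Proof.* We may assume that $z=0$. Apply Theorem 3.2 to $f_M$, with $M$ so large that $|g_S-g_T|\le5r^2/k$ on $B(2r)$. Since $0$ minimizes $f_M$, (10) gives $S0=0$. Thus $S$ and $T$ both map $B(r)$ into itself.

Take $x,y\in B(r)$, and set $a=x-Tx$ and $b=y-Sy$. The points $y+a-b=Sy+a$ and $x+b-a=Tx+b$ lie in $B(2r)$. By (7),

$$(g_T-g_S)(y+a-b)\ge g_T(x)-g_S(y)+\langle a,y-x\rangle+j(a-b).$$

Adding the inequality obtained by exchanging $(T,x,a)$ and $(S,y,b)$, we find

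$$\|a-b\|^2-\langle a-b,x-y\rangle\le10r^2/k.$$

Hence $\|Tx-Sy\|^2\le\|x-y\|^2+20r^2/k$, and induction completes the proof. ■

## 5 Soft thresholding: a lower bound for potentials

On the real line, the derivative of a projector is the characteristic function of an interval. This restricts the derivatives of averages. We show that extra dimensions remove the restriction only slowly.

For a locally integrable function $\psi$ on $\mathbb R$ and $h>0$, define the mean

$$M_{t,h}(\psi)=h^{-2}\int(h-|s|)_+\,\psi(t+s)\,ds.$$

If $\gamma'$ is Lipschitz, then $M_{t,h}(\gamma'')=h^{-2}\big(\gamma(t+h)+\gamma(t-h)-2\gamma(t)\big)$.

**Lemma 5.1** *Let $e$ be a unit vector, and let $T\in\mathcal P$ have a potential of the form $g_T=\gamma(\langle e,\cdot\rangle)$. Let $S$ be as in (2), and set*

$$\varepsilon=\rho_0(T,S),\qquad m=\min\{N,n\},\qquad \omega(t)=\sum_{i:\ te\in C_i}\lambda_i.$$

*If $[t-h,t+h]\subset[-\frac34,\frac34]$, then $|M_{t,h}(1-\gamma''-\omega)|\le(32m+4h^{-2})\varepsilon$.*

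*Proof.* Let $C$ be nonempty, closed, and convex, let $x,v\in X$, and put $s=\langle\nu_C(x),v\rangle$. By convexity, $d_C(x\pm v)\ge(d_C(x)\pm s)_+$. Treating the cases $|s|\le d_C(x)$ and $|s|>d_C(x)$ separately, we get

$$\tfrac12d_C^2(x+v)+\tfrac12d_C^2(x-v)-d_C^2(x)\ge\tfrac12\langle\nu_C(x),v\rangle^2. \tag{11}$$

Now let $x=te$ with $|t|\le\frac34$, and let $v\perp e$ with $\|v\|=\frac12$. Then $x\pm v\in B(1)$ and $g_T(x\pm v)=g_T(x)$. Hence $g_S(x+v)+g_S(x-v)-2g_S(x)\le4\varepsilon$.

Let $v_i(t)$ be the component of $\nu_{C_i}(te)$ orthogonal to $e$. By (11), $\sum_i\lambda_i\langle v_i(t),u\rangle^2\le32\varepsilon$ for every unit vector $u\perp e$. The vectors $v_i(t)$ span a space of dimension at most $m$. Summing over an orthonormal basis of this space gives

$$\sum_i\lambda_i\|v_i(t)\|^2\le32m\varepsilon. \tag{12}$$

Set $d_i(t)=d_{C_i}(te)$ and $q_i=\frac12d_i^2$. On the interval $\{t:te\in C_i\}$, we have $q_i''=0$ almost everywhere. Outside it, almost everywhere,

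$$1\ge q_i''=(d_i')^2+d_id_i''\ge(d_i')^2=1-\|v_i\|^2.$$

With $q(t)=g_S(te)$, (12) therefore yields $0\le1-q''-\omega\le32m\varepsilon$ almost everywhere on $[-\frac34,\frac34]$. It remains to note that $|M_{t,h}(q''-\gamma'')|\le4\varepsilon/h^2$. ■

**Theorem 5.2** *Let $e$ be a unit vector, let $S$ be as in (2), and set $m=\min\{N,n\}$.*

(i) *The soft thresholding map $T=\operatorname{Prox}\big(\frac14|\langle e,\cdot\rangle|\big)$ satisfies $\rho_0(T,S)\ge1/(300m)$.*

(ii) *Let $f=\frac12\max\{0,\langle e,\cdot\rangle,2\langle e,\cdot\rangle-\frac18\}^2$, so that $f(0)=0$ and $\sqrt f$ is convex. If every $C_i$ contains $0$, then $\rho_0(\operatorname{Prox}(f),S)\ge1/(11000m)$.*

*Proof.* We use Lemma 5.1 and its notation.

(i): Here $\gamma''=1$ on $]-\frac14,\frac14[$, and $\gamma''=0$ outside the closure of this interval. With $h=\frac14$, the means of $1-\gamma''$ at $-\frac12,0,\frac12$ are $1,0,1$. On the other hand, the convexity of the sets gives

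$$\omega(s-\tfrac12)-\omega(s)+\omega(s+\tfrac12)\le1\qquad\text{for every } s.$$

Taking means, we obtain $2\le1+3(32m+64)\varepsilon\le1+288m\varepsilon$.

(ii): Now $\gamma''=1$ on $]\frac14,\frac38[$ and $\gamma''=\frac45$ on $]\frac38,\infty[$. With $h=\frac1{16}$, the means of $1-\gamma''$ at $\frac5{16}$ and $\frac7{16}$ are $0$ and $\frac15$. But $\omega$ is nonincreasing on $[0,\infty[$, because every $C_i$ contains $0$. Hence $\frac15\le2(32m+1024)\varepsilon\le2112m\varepsilon$. ■

**Corollary 5.3** *If $n<\infty$, then the implications* (i)$\Rightarrow$(iii) *in Theorems 4.1 and 4.2 both fail.*

*Proof.* In finite dimensions, pointwise convergence of nonexpansive maps is uniform on $B(1)$. Apply Theorem 5.2, noting that $m\le n$. ■

## 6 Lattices: a lower bound for maps

Away from $C$, the projector $P_C$ is constant along the normal direction. We shall construct a proximal map that varies at the maximal rate along a rich family of short vectors. One of these vectors is then incompatible with any given normal.

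For a nonempty finite orthonormal system $\beta$, set $|v|_\beta=(\#\beta)^{-1/2}\sum_{e\in\beta}|\langle v,e\rangle|$.

**Fact 6.1 (Kashin)** *There is an absolute constant $\kappa\in\,]0,\frac12]$ such that every nonzero finite-dimensional Euclidean space has orthonormal bases $\beta,\beta'$ with $\max\{|v|_\beta,|v|_{\beta'}\}\ge2\kappa\|v\|$ for all $v$ in that space.*

*Proof.* See [11] or [1, Lecture 4]. ■

The next lemma is a special case of known interpolation results for functions with Lipschitz gradient [14]. We prove it by Rockafellar's supremum construction [13].

**Lemma 6.2** *Let $w$ be a unit vector, let $W=\{w\}^\perp$, and let $\phi\colon W\to\mathbb R$ be nonexpansive. Then there exists $T\in\mathcal P$ such that $Tx=\frac12(x+\phi(x)w)$ for all $x\in W$.*

*Proof.* For $x\in W$, set $y_x=\frac12(x+\phi(x)w)$ and $\alpha_x=\frac18(\|x\|^2-\phi(x)^2)$. Expanding, we find

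$$\alpha_x+\langle x-y_x,y_{x'}-y_x\rangle=\alpha_{x'}-\tfrac18\big(\|x-x'\|^2-(\phi(x)-\phi(x'))^2\big)\le\alpha_{x'}.$$

Thus $f=\sup_{x\in W}\big(\alpha_x+\langle x-y_x,\cdot-y_x\rangle\big)$ belongs to $\Gamma_0(X)$ and satisfies $f(y_x)=\alpha_x$. Hence $x-y_x\in\partial f(y_x)$, that is, $\operatorname{Prox}(f)x=y_x$. ■

Fix $\ell>0$. Given $\beta$, set $h=\ell/\sqrt{\#\beta}$. Let $\Lambda^+_\beta$ (respectively, $\Lambda^-_\beta$) consist of the vectors $h\sum_{e\in\beta}k_ee$ in which all $k_e$ are even (respectively, odd) integers. A *diagonal* is a vector $h\sum_{e\in\beta}\pm e$. Every diagonal has norm $\ell$, and $\ell$ is also the distance between $\Lambda_\beta^+$ and $\Lambda_\beta^-$.

**Lemma 6.3** *Let $F\neq\{0\}$ be a subspace of $\operatorname{span}\beta$ with $\dim F\le m$. Then there are probability measures $\mu^\pm$ on $\Lambda_\beta^\pm\cap B(3\ell\sqrt m)$ with the following property. For every diagonal $a\in F$, there is a random pair $(x^+,x^-)$ with marginals $\mu^+$ and $\mu^-$ such that $x^+-x^-$ is always a diagonal, and equals $a$ with probability at least $\frac18$.*

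*Proof.* For each real $t$, one of $\lfloor t\rfloor$ and $\lfloor t\rfloor+1$ is even and the other is odd. Rounding each coordinate $\langle y,e\rangle/h$ accordingly defines maps $r^\pm\colon\operatorname{span}\beta\to\Lambda_\beta^\pm$. They have three properties:

- $\|r^\pm(y)-y\|\le\ell$;
- $r^+(y)-r^-(y)$ is a diagonal;
- $r^-(y+a)=r^+(y)+a$ for every diagonal $a$.

Let $Y$ be uniformly distributed on $U=F\cap B(2\ell\sqrt m)$, and let $\mu^\pm$ be the law of $r^\pm(Y)$.

Fix a diagonal $a\in F$, and set $A=\{y\in U:\langle y,a\rangle\ge\ell^2/2\}$. Since $\|y-a\|\le\|y\|$ on $A$, we have $A-a\subset U$. The volumes $V_d$ of the Euclidean unit balls satisfy $V_{d-1}/V_d\le\sqrt d$. Hence the symmetric random variable $\langle Y,a\rangle/\ell$ has density at most $1/(2\ell)$, and $A$ has probability at least $\frac14$.

Split $A$ according to the parity of $\lfloor\langle y,a\rangle/\ell^2\rfloor$. One part, $A'$, has probability at least $\frac18$, and it is disjoint from $A'-a$. Let $\sigma\colon U\to U$ exchange $A'$ and $A'-a$ by translation and fix all other points. Then $\sigma$ preserves measure, and the pair $\big(r^+(Y),r^-(\sigma Y)\big)$ has the required properties. ■

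**Theorem 6.4** *There is an absolute constant $c>0$ with the following property. If $n\ge2$ and $m\ge1$ is an integer, then there exists $T\in\mathcal P$ such that $\rho_1(T,S)\ge c/\sqrt m$ whenever $S\in\mathcal A_N$ and $\min\{N,n\}\le m$.*

*Proof.* Set $\delta=\kappa/128$ and $\ell=\delta/(12\sqrt m)$. Fix a unit vector $w$, let $W=\{w\}^\perp$, and fix $z\in W$ with $\|z\|=\frac12$.

*Step 1: A family of orthonormal systems.*
If $n<\infty$, let $\mathcal B$ consist of the two bases of $W$ from Fact 6.1. If $n=\infty$, fix an orthonormal basis of $W$. For each nonempty finite subset of it, put into $\mathcal B$ two bases of its span as in Fact 6.1.

Given finitely many vectors $v_i\in W$, one of these spans captures at least half the norm of each. In both cases, therefore, there exist $\beta,\beta'\in\mathcal B$ such that

$$(\forall i)\quad\max\{|v_i|_\beta,|v_i|_{\beta'}\}\ge\kappa\|v_i\|. \tag{13}$$

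Choose unit vectors $b_\beta\in W$, for $\beta\in\mathcal B$, at mutual distances at least $1$. For $n<\infty$, take opposite vectors. For $n=\infty$, take an orthonormal family; this is possible because $\#\mathcal B$ does not exceed the Hilbert dimension of $W$.

*Step 2: The map $T$.*
Define

$$V^\pm=\bigcup_{\zeta\in\{z,-z\}}\ \bigcup_{\beta\in\mathcal B}\Big(\zeta+\delta b_\beta+\big(\Lambda_\beta^\pm\cap B(\delta/4)\big)\Big)\subset W\cap B(1).$$

The centers $\zeta+\delta b_\beta$ are at mutual distances at least $\delta$. Hence the distance between $V^+$ and $V^-$ is at least $\ell$. Let $T$ be given by Lemma 6.2 for $\phi=\min\{\ell,d_{V^-}\}$. Then

$$\langle Tx,w\rangle=\ell/2\ \text{ on } V^+,\qquad\langle Tx,w\rangle=0\ \text{ on } V^-. \tag{14}$$

Now let $S$ be as in (2), with $\min\{N,n\}\le m$. Write $P_i=P_{C_i}$ and $\varepsilon=\rho_1(T,S)$. We may assume that $\varepsilon\le\frac1{32}$. The *weight* of a set of indices is the sum of the corresponding $\lambda_i$.

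*Step 3: Many sets are far from $z$ or from $-z$.*
Since $\langle Tz-T(-z),2z\rangle=\frac12$, we have

$$\sum_i\lambda_i\langle P_iz-P_i(-z),2z\rangle\le\tfrac12+2\varepsilon\le\tfrac9{16}.$$

Each inner product is nonnegative. It is at least $\frac34$ if $C_i$ is within distance $\frac18$ of both $z$ and $-z$, so these indices have weight at most $\frac34$. Hence, for some $\zeta\in\{z,-z\}$, the indices with $d_{C_i}(\zeta)\ge\frac18$ have weight at least $\frac18$.

For these indices, write $\nu_i=\nu_{C_i}(\zeta)=\theta_iw+v_i$ with $v_i\in W$. By (13), there are $\beta\in\mathcal B$ and a subset $J$ of these indices, of weight at least $\frac1{16}$, such that $|v_i|_\beta\ge\kappa\|v_i\|$ for all $i\in J$. Choosing signs, we obtain for each $i\in J$ a diagonal $a_i$ of $\beta$ with

$$|\langle a_i+\ell w,\nu_i\rangle|=\ell\big(|v_i|_\beta+|\theta_i|\big)\ge\kappa\ell. \tag{15}$$

*Step 4: Estimates for a single projector.*
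Let $x,x'\in W$ with $\|x-x'\|=\ell$, and set $y=P_ix-P_ix'$. Since $2P_i-I$ is nonexpansive, $2y=x-x'+\ell u$ for some $u\in B(1)$. Thus, for every $i$,

$$\langle P_ix-P_ix',w\rangle=\tfrac\ell2\langle u,w\rangle\le\tfrac\ell2. \tag{16}$$

Suppose in addition that $i\in J$, that $x-x'=a_i$, and that $x$ and $x'$ are within $2\delta$ of $\zeta$. Neither point lies in $C_i$. Since $I-P_i$ is nonexpansive,

$$\|\nu_{C_i}(x)-\nu_i\|\le\frac{2\|x-\zeta\|}{d_{C_i}(\zeta)}\le32\delta,$$

and likewise for $x'$. By (6), $\langle y,\nu_{C_i}(x)\rangle\ge0\ge\langle y,\nu_{C_i}(x')\rangle$. Consequently, $|\langle y,\nu_i\rangle|\le32\delta\|y\|\le32\delta\ell$.

Now $\ell(u-w)=2y-(a_i+\ell w)$, so (15) gives $\|u-w\|\ge\kappa-64\delta=\kappa/2$. Since $\langle u,w\rangle\le1-\frac12\|u-w\|^2$, we conclude that

$$\langle P_ix-P_ix',w\rangle\le\tfrac\ell2\big(1-\kappa^2/8\big). \tag{17}$$

*Step 5: Averaging.*
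The space $F=\operatorname{span}\{a_i:i\in J\}$ is nonzero and has dimension at most $m$. Take $\mu^\pm$ from Lemma 6.3, and define, for maps $G\colon X\to X$,

$$L(G)=\int\langle G(\zeta+\delta b_\beta+x),w\rangle\,d(\mu^+-\mu^-)(x).$$

Because $3\ell\sqrt m=\delta/4$, the translated measures are carried by $V^+$ and $V^-$, within $2\delta$ of $\zeta$. By (14), $L(T)=\ell/2$.

Any of the random pairs from Lemma 6.3, together with (16), gives $L(P_i)\le\ell/2$ for every $i$. For $i\in J$, the pair belonging to $a_i$ and (17) give $L(P_i)\le\frac\ell2(1-\kappa^2/64)$. Since $J$ has weight at least $\frac1{16}$,

$$2\varepsilon\ge L(T)-L(S)\ge\frac{\kappa^2\ell}{2048}.$$

The theorem follows with $c=10^{-7}\kappa^3$. ■

## 7 The order of approximation

**Theorem 7.1 (sharp error bounds)** *Let $N\ge1$ and $m=\min\{N,n\}$, and let $c=10^{-7}\kappa^3$. Then*

$$\frac1{300m}\le\sup_{T\in\mathcal P}\inf_{S\in\mathcal A_N}\rho_0(T,S)\le\frac3m
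\qquad\text{and}\qquad
\frac c{\sqrt m}\le\sup_{T\in\mathcal P}\inf_{S\in\mathcal A_N}\rho_1(T,S)\le\frac6{\sqrt m}.$$

*Proof.* If $m=1$, then the projector onto $\{T0\}$ gives both upper bounds. If $m\ge2$, let $k=\lfloor m/2\rfloor$. Then $m/3\le k<n$ and $2k\le N$, and the upper bounds follow from Lemma 3.3 and Theorem 3.2.

The first lower bound is Theorem 5.2(i). The second is Theorem 6.4 if $n\ge2$. If $n=1$, it follows from the first, because $\rho_0\le\rho_1$. ■

**Remark 7.2 (finite dimensions)** Let $n<\infty$. The map in Theorem 6.4 with $m=n$ serves for all $N$ at once. Hence the largest $\rho_1$-distance from a proximal map to the convex hull of the projectors is of order $n^{-1/2}$. The order of this distance is already attained with $n$ projectors.

**Remark 7.3 (the linear case)** A linear proximal map $A$ is self-adjoint with spectrum in $[0,1]$. In every dimension, it is within $1/N$ in operator norm of the average of its spectral projectors for the intervals $[i/N,1]$, where $1\le i\le N$. Thus both the square root and the dependence on the dimension in the second estimate of (5) are nonlinear effects.

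**Remark 7.4** Limits cannot be replaced by equalities in Theorems 4.1 and 4.2, because the lower bounds in Theorem 5.2 are positive for every $N$. Two questions are not settled here. First, for $n<\infty$ we have measured how far the closed convex hull of the projectors is from $\mathcal P$, but we have not described that hull intrinsically. Second, consider sets with a prescribed common point and functions as in Theorem 4.2(i). Theorems 3.2 and 5.2(ii) give the exact order $m^{-1}$ for the potentials, but they only place the worst-case error for the maps between the orders $m^{-1}$ and $m^{-1/2}$.

## References

[1] K. Ball, An elementary introduction to modern convex geometry, in *Flavors of Geometry*, S. Levy (editor), Cambridge University Press, Cambridge, UK, pp. 1–58, 1997.

[2] H. H. Bauschke, M. N. Bui, and X. Wang, On sums and convex combinations of projectors onto convex sets, *Journal of Approximation Theory*, vol. 242, pp. 31–57, 2019.

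[3] H. H. Bauschke, J. V. Burke, F. R. Deutsch, H. S. Hundal, and J. D. Vanderwerff, A new proximal point iteration that converges weakly but not in norm, *Proceedings of the American Mathematical Society*, vol. 133, pp. 1829–1835, 2005.

[4] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, second edition, Springer, 2017.

[5] H. H. Bauschke, M. N. Dao, D. Noll, and H. M. Phan, Proximal point algorithm, Douglas–Rachford algorithm and alternating projections: a case study, *Journal of Convex Analysis*, vol. 23, pp. 237–261, 2016.

[6] H. H. Bauschke, R. Goebel, Y. Lucet, and X. Wang, The proximal average: basic theory, *SIAM Journal on Optimization*, vol. 19, pp. 766–785, 2008.

[7] H. H. Bauschke, E. Matoušková, and S. Reich, Projection and proximal point methods: convergence results and counterexamples, *Nonlinear Analysis*, vol. 56, pp. 715–738, 2004.

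[8] H. H. Bauschke and T. T. Tung, A family of alternating projection examples whose Cesàro means fail to converge strongly, preprint, arXiv:2611.14829, 2026.

[9] M.-D. Choi and P. Y. Wu, Convex combinations of projections, *Linear Algebra and its Applications*, vol. 136, pp. 25–42, 1990.

[10] H. S. Hundal, An alternating projection that does not converge in norm, *Nonlinear Analysis*, vol. 57, pp. 35–61, 2004.

[11] B. S. Kashin, Diameters of some finite-dimensional sets and classes of smooth functions, *Mathematics of the USSR-Izvestiya*, vol. 11, pp. 317–333, 1977.

[12] J.-J. Moreau, Proximité et dualité dans un espace hilbertien, *Bulletin de la Société Mathématique de France*, vol. 93, pp. 273–299, 1965.

[13] R. T. Rockafellar, Characterization of the subdifferentials of convex functions, *Pacific Journal of Mathematics*, vol. 17, pp. 497–510, 1966.

[14] J. C. Wells, Differentiable functions on Banach spaces with Lipschitz derivatives, *Journal of Differential Geometry*, vol. 8, pp. 135–152, 1973.
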